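# Optimal Stabilization of Almost Every Non-Convex Objective: Critical Discount and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kalise and Kouhkouh minimize a non-convex function by following the optimal trajectories of a discounted control problem. They prove exponential convergence under a Polyak–Łojasiewicz-type hypothesis on the value function, and ask which objectives satisfy it. We show that almost all do. For every difference of convex functions on a convex body, and almost every linear tilt, there is a positive critical discount. Below it, all optimal trajectories converge exponentially to the global minimizer, asymptotically at least at the rate given by a Riccati equation. At or above it, some trajectory is trapped. Under a Gaussian tilt the critical discount is at least inverse polynomial in the dimension with high probability, and our bound is sharp up to a universal factor. For objectives of class $C^\theta$, $0\le\theta<2$, we determine the threshold regularity of a perturbation that restores convergence: it is $1+\theta/2$.

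*MSC:* 90C26, 49L12, 37N35. *Keywords:* global optimization, optimal control, Hamilton–Jacobi–Bellman equation, smoothed analysis, rate of convergence.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be compact and convex with non-empty interior, and let $f:\Omega\to\mathbb R$ be continuous. We consider the problem
$$\underline f:=\min_{x\in\Omega}f(x),$$
and write $\mathfrak M$ for the set of global minimizers and $\tilde f:=f-\underline f$. Objectives in learning and inverse problems typically have kinks and many local minima. Growth conditions near $\mathfrak M$ are hard to check, since $\mathfrak M$ is unknown.

### Optimization by stabilization

Following Bardi and Kouhkouh [2], Huang, Kalise and Kouhkouh [11, 12] study the control problem
$$\tilde u_\lambda(x):=\inf_{y(0)=x}\int_0^\infty\Big(\tfrac12|\dot y(t)|^2+\tilde f(y(t))\Big)e^{-\lambda t}\,dt,\qquad\lambda>0. \tag{1.1}$$
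Here the infimum runs over locally absolutely continuous curves in $\Omega$; see Remark 2.2. Subtracting $\underline f$ does not affect the optimal trajectories. They are gradient curves of the value function, which solves $\lambda\tilde u_\lambda+\frac12|D\tilde u_\lambda|^2=\tilde f$ in the interior of $\Omega$.

The exponential rates of [11] rest on the following hypothesis, stated in the shifted form used in the proofs there.

**(B)** There is $K>\lambda$ such that $K\tilde u_\lambda\le\tilde f$ on $\Omega$.

This is a Polyak–Łojasiewicz inequality for $\tilde u_\lambda$. In [11] it is derived, for small $\lambda$, from linear growth or two-sided quadratic growth of $\tilde f$ near $\mathfrak M$. Finding minimal conditions on $f$ for (B) is left open [11, §7].

### Main results: convergence without growth assumptions

Some objectives, such as $x^4$, violate (B). We prove that they are exceptional. Let $f+h$ be convex for some convex $h$, and put $f_v:=f-\langle v,\cdot\rangle$.

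1. *Critical discount.* For almost every $v$ there is $\lambda_*\in(0,\infty]$ such that, for the objective $f_v$,
$$\lambda<\lambda_*\iff\text{global convergence}\iff\text{(B)}\iff\text{exponential global convergence}.$$

2. *Riccati rate.* For almost every $v$ and every $\lambda>0$,
$$\liminf_{x\to x_v}\frac{\tilde f_v(x)}{\tilde u_\lambda(x)}=\frac{\lambda+\sqrt{\lambda^2+4\mu_v}}2,\qquad\mu_v:=\liminf_{x\to x_v}\frac{2\tilde f_v(x)}{|x-x_v|^2}>0,$$
where $x_v$ is the minimizer. This is the value of the ratio for the quadratic objective $\frac{\mu_v}2|x|^2$.

3. *Polynomial horizon.* Suppose that $\Omega$ lies in a ball of radius $R$, that the subgradients of $h$ on $\Omega$ are bounded by $G$, and that $v\sim N(0,\sigma^2I)$ with $\sigma\le G$. With probability at least $1-\delta$,
$$\lambda_*\ge\frac{\delta\sigma}{12\sqrt{nRG}}.$$

4. *Regularity threshold.* For every $f\in C^\theta$ and $\gamma<1+\theta/2$, an explicit Gaussian perturbation with Hölder exponent $\gamma$ almost surely gives convergence in finite time for small $\lambda$. For some $f\in C^\theta$, every small perturbation of class $C^\gamma$ with $\gamma>1+\theta/2$ fails, for every discount and every initial point outside $\mathfrak M$.

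### Contributions

- **A new route to (B).** The growth conditions of [11] are not generic: both fail for all small tilts of $|x_1|+x_2^2$. We show instead that a randomly tilted difference of convex functions, minus its minimum, is globally within a polynomial factor of a convex function.
- **Explicit constants.** The admissible discount and the rate do not depend on the number or depth of the local minima. The estimates hold from time zero.
- **Riccati structure without derivatives.** Result 2 needs no smoothness of $f$ and no smallness of $\lambda$. It is what makes (B) necessary for convergence.
- **Sharpness.** Linear tilts suffice for all $f\in C^{1,1}$. They do not suffice under any weaker modulus of continuity for $\nabla f$.

### Related work

The closest results are those of [11], discussed above. The companion paper [12] proves convergence to a neighborhood of $\mathfrak M$ that shrinks as $\lambda\to0$. Condition (B) goes back to Gaitsgory, Grüne and Thatcher [8], and local turnpikes caused by discounting are studied in [9]. Problem (1.1) is also the weighted energy-dissipation problem of Rossi, Savaré, Segatti and Stefanelli [17], from which we take identity (2.1).

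Perturbing the potential to obtain good minimizing dynamics is an idea of Mañé [14]. Ni [16] obtains sharp vanishing-discount rates for $C^2$ Hamiltonians under a hyperbolicity assumption. Almost sure uniqueness of minimizers is classical (see [6]). Quadratic growth from below for almost every tilt follows from Alexandrov's theorem, and much finer generic structure is known for semi-algebraic functions [7]. These genericity statements are qualitative. Moreover, growth from below does not control the barriers that a trajectory must cross, and Theorem 5.3 shows that such barriers can prevent convergence.

Our quantitative viewpoint is that of smoothed analysis [18]. Lemma 3.1 is a continuous relative of the isolation lemmas in [3, 15]. Its proof adapts the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate [4], with paraboloids replaced by a general convex function in the spirit of [5].

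### Organization

**Section 2** introduces the critical discount. **Section 3** contains the probabilistic estimate. **Section 4** proves results 1–3, and **Section 5** proves result 4. **Section 6** concludes. Standard facts about (1.1) are proved in **Appendix A**.

## 2. The control problem and its critical discount

### 2.1. Preliminaries

Optimal trajectories exist by the direct method [17, Theorem 3.2]. The dynamic programming principle (DPP) holds, and tails of optimal trajectories are optimal [1, 17]. For $m>0$ let
$$p_\lambda(m):=\tfrac12\big(\sqrt{\lambda^2+4m}-\lambda\big)$$
be the positive root of the Riccati equation $p^2+\lambda p=m$, and set $p_\lambda(\infty)=\infty$.

**Lemma 2.1.** *Let $f$ be continuous on $\Omega$.*

(i) *We have $0\le\lambda\tilde u_\lambda\le\tilde f$, and $\tilde u_\lambda$ vanishes exactly on $\mathfrak M$. As functions of $\lambda$, $\tilde u_\lambda$ is non-increasing and $\lambda\tilde u_\lambda$ is non-decreasing.*

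(ii) *If $\tilde f\le m$ on the segment $[x,z]$, then $\tilde u_\lambda(x)\le\tilde u_\lambda(z)+\sqrt{2m}\,|x-z|$. In particular, $\tilde u_\lambda$ is Lipschitz.*

(iii) *Along an optimal trajectory, $U(t):=\tilde u_\lambda(y(t))$ satisfies*
$$U'=-|\dot y|^2=-2\big(\tilde f(y)-\lambda U\big)\quad\text{for a.a. }t. \tag{2.1}$$

(iv) *If $\tilde f\ge\frac m2\operatorname{dist}(\cdot,\mathfrak M)^2$ along an optimal trajectory from $x$, then $\tilde u_\lambda(x)\ge\frac12p_\lambda(m)\operatorname{dist}(x,\mathfrak M)^2$.*

The proof is in Appendix A. By (2.1), sublevel sets of $\tilde u_\lambda$ are forward invariant, and (B) implies
$$U(t)\le e^{-2(K-\lambda)t}\,U(0). \tag{2.2}$$

**Remark 2.2** (The state constraint). The problem in [11] is posed on $\mathbb R^n$ with $f$ bounded. Ours is the special case of the objective $f\circ\pi+\min\{1,\operatorname{dist}(\cdot,\Omega)\}$ with initial points in $\Omega$, where $\pi$ is the projection onto $\Omega$. Indeed, projecting a trajectory that leaves $\Omega$ strictly lowers its cost. By (2.1), a large bound on the controls is inactive.

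Some restriction to bounded sets is needed. Since $\int_j^{j+1}|\dot y|\,dt\le U(j)^{1/2}$, estimate (2.2) shows that (B) forces $\operatorname{dist}(x,\mathfrak M)^2\le C\tilde u_\lambda(x)\le C\tilde f(x)/\lambda$. So (B) cannot hold on all of $\mathbb R^n$ when $f$ and $\mathfrak M$ are bounded. The same inequality shows that (B) fails for $x^4$.

### 2.2. Traps

**Definition 2.3.** A *$\lambda$-trap* is a point $x\notin\mathfrak M$ at which staying at rest is optimal, that is, $\lambda\tilde u_\lambda(x)=\tilde f(x)$. The *critical discount* is
$$\lambda_*:=\inf\{\lambda>0:\text{ a $\lambda$-trap exists}\}\in[0,\infty].$$

**Proposition 2.4.** *Suppose the following.*

(a) *There is $K>0$ such that $K\tilde u_\lambda\le\tilde f$ for all $\lambda>0$.*

(b) *For every $\lambda>0$, $\liminf\tilde f(x)/\tilde u_\lambda(x)>\lambda$ as $\operatorname{dist}(x,\mathfrak M)\downarrow0$.*

*Then $\lambda_*\ge K$, condition (B) holds for every $\lambda<\lambda_*$, and a $\lambda$-trap exists for every $\lambda\ge\lambda_*$.*

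*Proof.* By (a) there is no trap for $\lambda<K$. For $\lambda<\lambda_*$, the continuous function $\tilde f/\tilde u_\lambda$ exceeds $\lambda$ everywhere on $\Omega\setminus\mathfrak M$. By (b) and compactness, so does its infimum. This is (B).

Let $\lambda_*<\infty$. By Lemma 2.1(i), the set of $\lambda$-traps increases with $\lambda$, so it is non-empty for $\lambda>\lambda_*$. It is compact by (b). Hence some $x$ is a trap for all $\lambda>\lambda_*$. Then $\tilde u_{\lambda_*}(x)\ge\tilde u_\lambda(x)=\tilde f(x)/\lambda$ for all such $\lambda$, so $x$ is a $\lambda_*$-trap. ∎

Whenever the objective is perturbed below, $\tilde u_\lambda$, $\mathfrak M$ and $\lambda_*$ refer to the perturbed objective.

## 3. Random tilts and hidden convexity

### 3.1. An isolation lemma

The Gaussian width of a compact set $P\subset\mathbb R^d$ is $\omega(P):=\mathbb E\max_{q\in P}\langle\xi,q\rangle$, where $\xi\sim N(0,I)$. It is translation invariant and additive under Minkowski sums. It is at most $R\sqrt d$ if $P$ lies in a ball of radius $R$.

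**Lemma 3.1.** *Let $F:\Omega\to\mathbb R$ and $\phi:\Omega\to\mathbb R^d$ be continuous, and let $H:\mathbb R^d\to\mathbb R$ be convex. Put $F_v:=F-\langle v,\phi\rangle$ and $P:=\partial H(\phi(\Omega))$. Let $\mathcal G$ be the set of $v\in\mathbb R^d$ for which there are $x^*\in\Omega$ and $q\in\partial H(\phi(x^*))$ such that*
$$F_v(x)-F_v(x^*)\ge H(\phi(x))-H(\phi(x^*))-\langle q,\phi(x)-\phi(x^*)\rangle\quad\forall x\in\Omega. \tag{3.1}$$
*Then $\mathcal G$ is closed, and for $v\sim N(0,\sigma^2I)$,*
$$\mathbb P(v\notin\mathcal G)\le3\,\omega(P)/\sigma .$$

The bound does not depend on $F$.

*Proof.* The map $\partial H$ is locally bounded with closed graph. Thus $P$ is compact, and the condition defining $\mathcal G$ is closed jointly in $(F,v)\in C(\Omega)\times\mathbb R^d$.

Dividing $F$ and $H$ by $\sigma$, we may assume $\sigma=1$. Adding a linear function to $H$ changes neither $\mathcal G$ nor $\omega:=\omega(P)$, so we may assume $0\in P$. Then every $q\in P$ satisfies $\omega\ge\mathbb E\langle\xi,q\rangle_+=|q|/\sqrt{2\pi}$.

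*Step 1. (Finite sets.)* Take finitely many points $x_j\in\Omega$ and put $z_j=\phi(x_j)$. Among points with the same image, keep one with the least value of $F$. Inequality (3.1) at that point implies it at the discarded ones. Choose $q_j\in\partial H(z_j)$. Let $C_j$ be the set of $w\in\mathbb R^d$ for which $j$ is the unique minimizer of
$$i\mapsto F(x_i)-H(z_i)-\langle w,z_i\rangle .$$
These open sets partition $\mathbb R^d$ up to finitely many hyperplanes. If $v\in C_j+q_j$ and $i\ne j$, then
$$F_v(x_i)-F_v(x_j)>H(z_i)-H(z_j)-\langle q_j,z_i-z_j\rangle\ge0 .$$
So (3.1) holds on the finite set, and $x_j$ is the unique minimizer of $F_v$ among the retained points. In particular, *the translated cells $C_j+q_j$ are still disjoint*. By a change of variables and $e^{-a}\ge1-a$, their union has Gaussian measure
$$\sum_j\mathbb E\Big[\mathbf 1_{C_j}(\xi)\,e^{-\langle\xi,q_j\rangle-|q_j|^2/2}\Big]\ge1-\omega-\pi\omega^2 .$$
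This is at least $1-3\omega$ if $\omega\le1/3$. Otherwise there is nothing to prove.

*Step 2. (Passage to the limit.)* Apply Step 1 to the first $N$ terms of a dense sequence in $\Omega$, and call the resulting union $\mathcal G_N$. The set of $v$ lying in infinitely many $\mathcal G_N$ has measure at least $1-3\omega$. For such a $v$, the corresponding pairs $(x^*,q)$ have a convergent subsequence. Its limit lies in the graph of $\partial H\circ\phi$ and satisfies (3.1) on the dense sequence, hence on $\Omega$. ∎

### 3.2. Comparison with a convex function

Until the end of Section 4, our only assumption is the following.

**(DC)** $f$ is Lipschitz on $\Omega$, and there is a convex $h:\mathbb R^n\to\mathbb R$ such that $f+h$ is convex on $\Omega$.

Write $f_v=f-\langle v,\cdot\rangle$, $\omega_\Omega:=\omega(\Omega)$ and $\omega_h:=\omega(\partial h(\Omega))$.

**Proposition 3.2.** *Let $s,\rho>0$ and $\kappa:=1+1/s$. There is a closed set $\mathcal G(s,\rho)\subset\mathbb R^n$ such that, for $v\sim N(0,\sigma^2I)$,*
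$$\mathbb P\big(v\notin\mathcal G(s,\rho)\big)\le\frac{3s}\sigma\Big(\omega_h+\frac{\rho^2}2\omega_\Omega\Big), \tag{3.2}$$
*and every $v\in\mathcal G(s,\rho)$ has the following properties.*

(i) *$f_v$ has a unique minimizer $x_v$, and $\tilde f_v(x)\ge\frac{s\rho^2}4|x-x_v|^2$ on $\Omega$.*

(ii) *There is a convex function $\Psi$ with $\tilde f_v\le\Psi\le\kappa\tilde f_v$ on $\Omega$. Consequently,*
$$\max_{[x,z]}\tilde f_v\le\kappa\max\{\tilde f_v(x),\tilde f_v(z)\}\quad\forall x,z\in\Omega. \tag{3.3}$$

(iii) *$(\rho/\kappa)\,\tilde u_\lambda\le\tilde f_v$ on $\Omega$ for every $\lambda>0$.*

*Proof.* Apply Lemma 3.1 with $F=f$, $\phi(x)=x$ and $H=s\big(h+\frac{\rho^2}4|\cdot|^2\big)$. This gives (3.2). For $v$ in the resulting set, there are $x_v\in\Omega$ and $q\in\partial h(x_v)$ such that
$$\tilde f_v(x)\ge s\Big(D(x)+\frac{\rho^2}4|x-x_v|^2\Big),\qquad D(x):=h(x)-h(x_v)-\langle q,x-x_v\rangle\ge0 . \tag{3.4}$$
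This proves (i). The function $\Psi:=\tilde f_v+D$ differs from $f+h$ by an affine function, so it is convex, and (3.4) gives (ii).

For (iii), use the curve $y(t)=x_v+e^{-\rho t}(x-x_v)$. Since $\Psi(x_v)=0$, convexity gives $\tilde f_v(y(t))\le e^{-\rho t}\Psi(x)$. Dropping the discount and using (3.4),
$$\tilde u_\lambda(x)\le\frac\rho4|x-x_v|^2+\frac{\tilde f_v(x)+D(x)}\rho\le\frac\kappa\rho\tilde f_v(x).\qquad∎$$

By (3.2), the union of the sets $\mathcal G(1/j,1)$, $j\in\mathbb N$, has full Lebesgue measure.

## 4. Global convergence for almost every tilt

### 4.1. Riccati structure without derivatives

Proposition 3.2 gives (B) for small discounts. To reach the critical discount, we must show that the barriers near $x_v$ are asymptotically negligible. We do so by travelling through the minimizers of neighboring tilts.

The conjugate $f^*(v):=\max_{x\in\Omega}(\langle v,x\rangle-f(x))$ is finite and convex, and minimizers of $f_v$ belong to $\partial f^*(v)$. By Alexandrov's theorem [19, Theorem 14.25], for almost every $v$ the function $f^*$ is differentiable at $v$ and there is a symmetric matrix $A\succeq0$ such that, as $w\to0$,
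$$\begin{aligned}f^*(v+w)&=f^*(v)+\langle\nabla f^*(v),w\rangle+\tfrac12\langle Aw,w\rangle+o(|w|^2),\\ \sup_{x\in\partial f^*(v+w)}&|x-\nabla f^*(v)-Aw|=o(|w|).\end{aligned} \tag{4.1}$$

**Theorem 4.1.** *Let (DC) hold. For almost every $v$, the number $\mu_v:=\liminf_{x\to x_v}2\tilde f_v(x)/|x-x_v|^2$ lies in $(0,\infty]$, and*
$$\liminf_{x\to x_v}\frac{\tilde f_v(x)}{\tilde u_\lambda(x)}=\lambda+p_\lambda(\mu_v)\qquad\text{for every }\lambda>0 .$$

*Proof.* Almost every $v$ satisfies (4.1) and is a Lebesgue density point of one of the closed sets $\mathcal G=\mathcal G(1/j,1)$. Fix such a $v$, with the corresponding $\mathcal G$ and $\kappa$. Then $\mu_v>0$ by Proposition 3.2(i). Translate so that $x_v=\nabla f^*(v)=0$, and write $F=\tilde f_v$. Fix $\lambda>0$ and $0<m<\mu_v$, and put $p=p_\lambda(m)$.

*Step 1. (Minimizers of neighboring tilts.)* Fix $w\in\mathbb R^n$, and let $z=Aw$ and $Q=\frac12\langle Aw,w\rangle$. Since $v$ is a density point, there are $w_t\to w$ as $t\downarrow0$ with $v_t:=v+tw_t\in\mathcal G$. Let $c(t)$ be the minimizer of $f_{v_t}$. We have $c(t)\in\partial f^*(v_t)$ and $F(c(t))=t\langle w_t,c(t)\rangle-f^*(v_t)+f^*(v)$. Hence (4.1) gives
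$$c(t)=tz+o(t),\qquad F(c(t))=t^2Q+o(t^2). \tag{4.2}$$
Since $F\ge\frac m2|\cdot|^2$ near $0$, it follows that $\frac m2|z|^2\le Q$.

*Step 2. (Barriers between these minimizers.)* Fix $\beta\in(0,1)$. For all $x\in\Omega$,
$$F(x)=F(c(t))+t\langle w_t,x-c(t)\rangle+\tilde f_{v_t}(x). \tag{4.3}$$
At $x=c(\beta t)$ the middle term is $-2(1-\beta)Qt^2+o(t^2)$. So (4.2) and (4.3) yield
$$\tilde f_{v_t}(c(\beta t))=(1-\beta)^2Qt^2+o(t^2).$$
On the segment $[c(t),c(\beta t)]$ the middle term of (4.3) is affine, hence at most $o(t^2)$. The last term is controlled by (3.3), applied to the tilt $v_t$. Therefore
$$\max_{[c(t),c(\beta t)]}F\le\big(1+\kappa(1-\beta)^2\big)Qt^2+o(t^2). \tag{4.4}$$

*Step 3. (The Riccati inequality.)* Let $V:=\limsup_{t\downarrow0}\tilde u_\lambda(c(t))/t^2$, which is at most $Q/\lambda$. Travel from $c(t)$ to $c(\beta t)$ at constant velocity in time $T$. The DPP and (4.4) give
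$$V\le\frac{(1-\beta)^2|z|^2}{2T}+T\big(1+\kappa(1-\beta)^2\big)Q+e^{-\lambda T}\beta^2V .$$
Take $\beta=1-pT$, subtract $V$, divide by $T$ and let $T\downarrow0$. The term containing $\kappa$ disappears, and
$$(\lambda+2p)V\le\frac{p^2}2|z|^2+Q\le\frac{p^2+m}mQ .$$
Since $m=p(\lambda+p)$ and $p^2+m=p(\lambda+2p)$, this means
$$V\le\frac Q{\lambda+p}. \tag{4.5}$$

*Step 4. (Arbitrary initial points.)* Let $x_j\to0$ with $x_j\ne0$, and put $t_j=F(x_j)^{1/2}$. The sequence $x_j/t_j$ is bounded. Passing to a subsequence, assume that it converges to some $z$. For every $w'\in\mathbb R^n$, the definition of $f^*$ gives
$$F(x_j)\ge t_j\langle w',x_j\rangle-f^*(v+t_jw')+f^*(v).$$
Dividing by $t_j^2$ and passing to the limit, we get $1\ge\langle w',z\rangle-\frac12\langle Aw',w'\rangle$. Thus $z\perp\ker A$, so $z=Aw$ for some $w$. The choice $w'=w$ gives $Q\le1$.

Apply Steps 1–3 to this $w$. We have $|x_j-c(t_j)|=o(t_j)$, and $F=O(t_j^2)$ on $[x_j,c(t_j)]$ by (3.3). By Lemma 2.1(ii) and (4.5),
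$$\tilde u_\lambda(x_j)\le\tilde u_\lambda(c(t_j))+o(t_j^2)\le\Big(\frac1{\lambda+p}+o(1)\Big)F(x_j).$$
Every sequence has such a subsequence, so $\liminf F/\tilde u_\lambda\ge\lambda+p_\lambda(m)$. Now let $m\uparrow\mu_v$.

*Step 5. (The reverse inequality.)* Suppose $\mu_v<\infty$. On a small sublevel set of $\tilde u_\lambda$ we have $F\ge\frac m2|\cdot|^2$. This set is forward invariant, so $\tilde u_\lambda\ge\frac p2|\cdot|^2$ there by Lemma 2.1(iv). Hence $\liminf F/\tilde u_\lambda\le\mu_v/p_\lambda(m)$, which tends to $\lambda+p_\lambda(\mu_v)$ as $m\uparrow\mu_v$. ∎

### 4.2. Exponential convergence up to the critical discount

The next theorem is our main result.

**Theorem 4.2.** *Let (DC) hold, and consider (1.1) with the objective $f_v$.*

(i) *For almost every $v$, the minimizer $x_v$ is unique, $\lambda_*>0$, and the following are equivalent for each $\lambda>0$:*

- *$\lambda<\lambda_*$;*
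- *condition (B) holds;*
- *there are $C,c>0$ such that every optimal trajectory satisfies*
$$\tilde u_\lambda(y(t))+\tilde f_v(y(t))+|y(t)-x_v|+|\dot y(t)|\le Ce^{-ct}\quad\text{for a.a. }t\ge0;$$
- *every optimal trajectory converges to $x_v$.*

(ii) *For almost every $v$ and every $\lambda>0$, all optimal trajectories starting near $x_v$ converge to it. Every optimal trajectory converging to $x_v$ satisfies $|y(t)-x_v|=O(e^{-ct})$ for all $c<p_\lambda(\mu_v)$.*

(iii) *Let $v\sim N(0,\sigma^2I)$, $\delta\in(0,1)$, and*
$$K:=\min\Big\{\sqrt{\frac{\delta\sigma}{12\,\omega_\Omega}},\ \frac{\delta\sigma}{12\sqrt{\omega_\Omega\,\omega_h}}\Big\}.$$
*With probability at least $1-\delta$, we have $K\tilde u_\lambda\le\tilde f_v$ for all $\lambda>0$, hence $\lambda_*\ge K$, and for $\lambda<K$ every optimal trajectory satisfies*
$$|y(t)-x_v|^2\le\frac{2\tilde f_v(y(0))}{K^2}\,e^{-2(K-\lambda)t}\qquad\forall t\ge0 .$$

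*Proof.* (i) Proposition 3.2(iii) and Theorem 4.1 verify the hypotheses of Proposition 2.4. So $\lambda_*>0$, and $\lambda<\lambda_*$ implies (B). Under (B), $U$ decays exponentially by (2.2). Proposition 3.2(i) and Lemma 2.1(iv) give $|y-x_v|^2\le CU$. The objective gap then decays because $f$ is Lipschitz, and $|\dot y|^2\le2\tilde f_v(y)$ by (2.1). Finally, if $\lambda\ge\lambda_*$, a trap provides an optimal trajectory that does not converge to $x_v$.

(ii) Let $0<c<p_\lambda(\mu_v)$. By Theorem 4.1, $\tilde f_v\ge(\lambda+c)\tilde u_\lambda$ on a small sublevel set of $\tilde u_\lambda$. This set is a forward invariant neighborhood of $x_v$, on which $U'\le-2cU$. Conclude with $|y-x_v|^2\le CU$.

(iii) In Proposition 3.2, choose
$$\rho=\max\big\{2K,\sqrt{2\omega_h/\omega_\Omega}\big\},\qquad s=\frac K{\rho-K}\le\frac{2K}\rho .$$
The right-hand side of (3.2) is at most
$$\frac{3s\rho^2\omega_\Omega}\sigma\le\frac{6K\rho\,\omega_\Omega}\sigma\le\frac{12}\sigma\max\big\{K^2\omega_\Omega,\,K\sqrt{\omega_\Omega\omega_h}\big\}=\delta .$$
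Moreover $\rho/\kappa=K$, and $s\rho^2/4\ge K^2$ because $\rho^2\ge4K(\rho-K)$. For $\lambda<K$ we have $p_\lambda(2K^2)\ge K$. Thus, for $v\in\mathcal G(s,\rho)$,
$$\frac K2|x-x_v|^2\le\tilde u_\lambda(x)\le\frac1K\tilde f_v(x),$$
and (2.2) completes the proof. ∎

The rate $p_\lambda(\mu_v)$ in (ii) is the exact rate for the objective $\frac{\mu_v}2|x|^2$. It also has a lower bound independent of $f$. Indeed, Lemma 3.1 with a quadratic $H$ gives $\mu_v\ge\delta\sigma/(3\omega_\Omega)$ with probability at least $1-\delta$.

### 4.3. Sharpness of the constants

**Proposition 4.3.** *Let $\Omega=[-1,1]^n$, $f=-\frac L2|x|^2$, $v\sim N(0,\sigma^2I)$ and $0<\lambda<\sqrt L$. For a universal constant $c>0$,*
$$c\,\min\Big\{1,\frac{n\lambda\sqrt L}\sigma\Big\}\le\mathbb P(\lambda_*\le\lambda)\le\frac{10\,n\lambda\sqrt L}\sigma .$$

*Proof.* With $h=-f$ we have $\omega_\Omega=n\sqrt{2/\pi}$ and $\omega_h=L\omega_\Omega$. The upper bound follows from Theorem 4.2(iii) on letting $K\downarrow\lambda$.

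For the lower bound, note that $\tilde f_v=\sum_i\big[\frac L2(1-x_i^2)+|v_i|-v_ix_i\big]$, where each term is non-negative. Suppose that $0<|v_i|\le\lambda\sqrt L/3$ for some $i$, say with $v_i>0$. The function $\psi(x)=\frac{v_i}{2\lambda}(2-3x_i+x_i^3)$ satisfies
$$\lambda\psi+\tfrac12|D\psi|^2\le v_i(1-x_i)+\Big(\frac{v_i}2+\frac{9v_i^2}{8\lambda^2}\Big)(1-x_i^2)\le\tilde f_v .$$
Hence $-\frac d{dt}\big(e^{-\lambda t}\psi(y)\big)\le e^{-\lambda t}\big(\frac12|\dot y|^2+\tilde f_v(y)\big)$ along any curve, and $\psi\le\tilde u_\lambda$. At the vertex obtained from the minimizer by setting $x_i=-1$, we have $\lambda\psi=2v_i=\tilde f_v$. So this vertex is a $\lambda$-trap. By independence, such an index $i$ exists with probability at least $c\min\{1,n\lambda\sqrt L/\sigma\}$. ∎

### 4.4. Robustness and multiple minimizers

The guarantee passes to quasi-optimal trajectories by the argument of [11, §3.3]. Let $J(t)$ be the cost (1.1) of the curve $y(t+\cdot)$, and suppose that $J(t)\le(1+\eta)\tilde u_\lambda(y(t))+\varepsilon$ for all $t$. On the event of Theorem 4.2(iii) we have $J'\le\lambda J-K\tilde u_\lambda(y)$. If $\nu:=K/(1+\eta)-\lambda>0$, Grönwall's inequality gives
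$$\tilde u_\lambda(y(t))\le J(t)\le e^{-\nu t}J(0)+K\varepsilon/\nu .$$

A tilt destroys symmetries, and with them multiple minimizers. This can be avoided.

**Corollary 4.4.** *Let (DC) hold, and let a compact group $\Gamma\subset O(n)$ preserve $\Omega$ and $f$. Then Theorem 4.2 holds for the invariant objective*
$$f_v^\Gamma(x):=f(x)-\max_{O\in\Gamma}\langle v,Ox\rangle ,$$
*with the same $K$ and $\mu_v$, with $x_v$ replaced by the orbit $\mathfrak M=\Gamma x_v$, and with $|y-x_v|$ replaced by $\operatorname{dist}(y,\mathfrak M)$.*

*Proof.* We have $f_v^\Gamma(x)=\min_Of_v(Ox)$, so the two objectives have the same minimum value. Let $\tilde u^\Gamma_\lambda$ and $\tilde u_\lambda$ be their value functions. Given $x$, choose a minimizing $O$. Then
$$\tilde f_v^\Gamma(x)=\tilde f_v(Ox),\qquad\tilde u^\Gamma_\lambda(x)=\tilde u^\Gamma_\lambda(Ox)\le\tilde u_\lambda(Ox),\qquad\operatorname{dist}(x,\mathfrak M)\le|Ox-x_v| .$$
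If $\operatorname{dist}(x,\mathfrak M)\to0$, then $\tilde f_v(Ox)\to0$ and so $Ox\to x_v$. Thus the inequalities in Proposition 3.2(i), (iii) and the lower bound in Theorem 4.1 transfer to $f_v^\Gamma$. The proof of Theorem 4.2 used only these. ∎

### 4.5. Applications and examples

Differences of convex functions on $\mathbb R^n$ include all $C^2$ functions. The class is closed under sums, products, finite maxima and minima, and composition [10]. In the following examples the tilt is already part of the model.

- *Example 1. Penalized least squares.* Consider $\frac12|Bx-b|^2+r(x)$, where $B$ is injective and $r$ satisfies (DC). The data enter through the tilt $v=B^\top b$. Theorem 4.2(i) and (ii) therefore hold for almost every $b$.
- *Example 2. Networks and clustering.* Let $f$ be the squared training loss of a ReLU network of any depth, possibly with an $\ell_1$ penalty, or the $k$-means objective. The same conclusions hold for $f+\frac\varepsilon2|x-x_0|^2$, for every $\varepsilon>0$ and almost every reference point $x_0$.

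## 5. Continuous objectives: a sharp regularity threshold

We write $C^0$ for the continuous functions on $\Omega$. The symbol $C^\theta$ denotes $C^{0,\theta}$ if $0<\theta\le1$, and $C^{1,\theta-1}$ if $1<\theta\le2$.

### 5.1. Stabilization by rough perturbations

Let $\phi_k(x):=(\cos2^kx_i,\sin2^kx_i)_{i\le n}\in\mathbb R^{2n}$, and let $\xi_k$ be independent standard Gaussian vectors in $\mathbb R^{2n}$. For $0<\gamma<2$, consider the random Weierstrass function
$$W_\gamma:=\sum_{k\ge0}2^{-\gamma k}\langle\xi_k,\phi_k\rangle .$$
Almost surely $|\xi_k|=O(k)$, so $W_\gamma\in C^{\gamma'}$ for all $\gamma'<\gamma$.

**Theorem 5.1.** *Let $\Omega\subset[0,1]^n$, $0\le\theta<2$, $0<\gamma<1+\theta/2$ and $\sigma>0$. For every $f\in C^\theta$, the objective $f+\sigma W_\gamma$ almost surely has a unique minimizer and $\lambda_*>0$. For $\lambda<\lambda_*$, condition (B) holds and all optimal trajectories reach the minimizer in uniformly bounded time. For $\lambda\ge\lambda_*$ there is a trap.*

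*Proof.* Let $F$ be $f+\sigma W_\gamma$ minus its minimum, and let $x^*$ be any minimizer.

*Step 1. (Growth from below.)* Fix $\delta\in(0,1)$ and set $a_k=\delta\sigma2^{-\gamma k}/(5n(k+2)^2)$. Condition on all $\xi_j$ with $j\ne k$. Apply Lemma 3.1 with $\phi=\phi_k$, $H=\frac{a_k}2|\cdot|^2$ and $v=-\sigma2^{-\gamma k}\xi_k$. Since $|\phi_k|=\sqrt n$, we have $\omega(P)\le\sqrt2\,na_k$. The failure probability is therefore at most $\delta/(k+2)^2$. When (3.1) holds, all minimizers have the same image under $\phi_k$. Thus, with probability at least $1-\delta$,
$$F(x)\ge\frac{a_k}2|\phi_k(x)-\phi_k(x^*)|^2=2a_k\sum_i\sin^2\big(2^{k-1}(x_i-x_i^*)\big)\quad\text{for all }k\text{ and }x .$$
For $r=|x-x^*|_\infty\in(0,1]$, choose $k$ with $1\le2^kr<2$. Since $\sin^2(1/2)>1/5$,
$$F(x)\ge\frac{\delta\sigma\,r^\gamma}{50\,n\,(\log_2(8/r))^2}. \tag{5.1}$$
Almost surely, (5.1) holds for some $\delta>0$. In particular, $x^*$ is unique.

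*Step 2. (Barriers from above.)* Choose $\theta'\in[0,\theta]$ with $\theta'<\gamma<1+\theta'/2$, which is possible because $\gamma<2$. Then choose $\gamma<\gamma'<1+\theta'/2$. Almost surely $F\in C^{\theta'}$, and so
$$F\le F(x)+C|x-x^*|^{\theta'}\quad\text{on }[x^*,x].$$
For $\theta'>1$, this follows by comparing $F$ with its chord on the segment. Also $|x-x^*|\le CF(x)^{1/\gamma'}$ by (5.1). Lemma 2.1(ii) now gives, uniformly in $\lambda$,
$$\tilde u_\lambda\le C\big(F^{1/\gamma'+1/2}+F^{(1+\theta'/2)/\gamma'}\big)\le C'F^{1+\varepsilon}$$
for some $\varepsilon>0$. Both hypotheses of Proposition 2.4 follow.

For $\lambda<\lambda_*$, condition (B) and (2.1) give $U'\le-2(1-\lambda/K)F(y)\le-cU^{1/(1+\varepsilon)}$. Hence $U$ vanishes in uniformly bounded time. ∎

Choosing $\theta<\gamma<1+\theta/2$ shows that convergence in finite time, for small $\lambda$, is prevalent in $C^\theta$ in the sense of [13]. The constants are again polynomial. For $\gamma=1/2$, (5.1) gives $F\ge\delta\sigma|x-x^*|/(650n^{3/2})$. By Lemma 2.1(ii), *every* continuous $f$ then has
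$$\lambda_*\ge\frac{\delta\sigma}{1000\,n^{3/2}\sqrt{\max F}}$$
with probability at least $1-\delta$.

### 5.2. Robust failure of convergence

Let $\ell_k\downarrow0$ with $\ell_k/\ell_{k+1}\in\mathbb N$, and let $0<b_{k+1}\le b_k/2$. Put $M_k:=b_k/\ell_k^2$, and assume that
$$\sum_{j<k}M_j=o\big(\sqrt{M_k}\big). \tag{5.2}$$
In particular, $M_k\to\infty$. Define
$$\varphi_k(s):=b_k\sin^2(\pi s/\ell_k),\qquad\Theta(x):=\sum_{i=1}^n\sum_{k\ge1}\varphi_k(x_i).$$

**Proposition 5.2.** *Let $g\in C^1(\Omega)$ be continuously differentiable, with*
$$\sup_{|x-z|\le\ell_k}|\nabla g(x)-\nabla g(z)|=o\big(\sqrt{b_k}\big). \tag{5.3}$$
*Suppose that all minimizers of $\Theta+g$ are interior points of $\Omega$. Then for every $\lambda>0$, every optimal trajectory for $\Theta+g$ with $y(0)\notin\mathfrak M$ satisfies $\inf_t\operatorname{dist}(y(t),\mathfrak M)>0$.*

*Proof.* Put $E_k:=\ell_k\sqrt{b_k}=\ell_k^2\sqrt{M_k}=o(b_k)$ and $\tau_k:=\sum_{j\ge k}\varphi_j$. The function $\tau_k$ is even and $\ell_k$-periodic, vanishes on $\ell_k\mathbb Z$, and satisfies $\varphi_k\le\tau_k\le2b_k$. Define $S_k$ by
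$$\Theta(x)+g(x)=S_k(x)+\sum_i\tau_k(x_i).$$

*Step 1. ($S_k$ is nearly constant near a minimizer.)* For $x^*\in\mathfrak M$ and large $k$, the cube $Z_k:=x^*+[-3\ell_k,3\ell_k]^n$ lies in $\Omega$. We have $|\varphi_j''|\le2\pi^2M_j$. By (5.2) and (5.3), $S_k$ therefore differs on $Z_k$ from its linearization at $x^*$ by $o(E_k)$. Minimality and periodicity give $S_k(x^*\pm\ell_ke_i)\ge S_k(x^*)$. Hence $\ell_k|\nabla S_k(x^*)|=o(E_k)$, and
$$\operatorname{osc}_{Z_k}S_k=o(E_k),\quad\text{uniformly in }x^*\in\mathfrak M. \tag{5.4}$$

Comparing $x^*$ with the point obtained by rounding $x_i^*$ to $\ell_k\mathbb Z$, we get $\tau_k(x_i^*)=o(b_k)$. So for large $k$, the set $\mathfrak M$ misses all hyperplanes $x_i\in\ell_k(\mathbb Z+\frac12)$. It is therefore totally disconnected.

*Step 2. (An approaching trajectory crosses a barrier at each scale.)* Suppose that the infimum in the statement is zero. Since $U$ is non-increasing, $U(t)\to0$. The set of limit points of $y$ is then a connected subset of $\mathfrak M$. By Step 1, $y(t)\to x^*$ for some $x^*\in\mathfrak M$.

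For large $k$ we have $y(0)\notin Z_k$. Let $t_0$ be the last time at which $y\in\partial Z_k$. Some coordinate $\zeta=y_i$ satisfies $|\zeta(t_0)-x_i^*|=3\ell_k$. We treat $\zeta(t_0)=x_i^*-3\ell_k$, the other case being symmetric. Choose $a\in\ell_k\mathbb Z\cap[x_i^*-3\ell_k,x_i^*-2\ell_k)$. Let $t_1>t_0$ be the last time at which $\zeta=a+\ell_k/20$, and let $t_2$ be the first later time at which $\zeta=a+\ell_k/2$. Set
$$I:=\int_{t_1}^\infty\Big(\tfrac12\dot\zeta^2+\tau_k(\zeta)\Big)e^{-\lambda(t-t_1)}dt .$$
If $t_2-t_1\le1/\lambda$, then
$$I\ge e^{-1}\int_{\ell_k/20}^{\ell_k/2}\sqrt{2\varphi_k(s)}\,ds=\frac{\sqrt2\cos(\pi/20)}{e\pi}E_k\ge0.16\,E_k .$$
Otherwise $I\ge b_k\sin^2(\pi/20)/(e\lambda)$, which also exceeds $0.16\,E_k$ for large $k$.

*Step 3. (Stopping is cheaper.)* From time $t_1$, move the $i$-th coordinate back to $a$ at speed $2\sqrt{b_k}$ and keep it there. Leave the other coordinates unchanged. The quantity corresponding to $I$ is now at most $4b_k\cdot\ell_k/(40\sqrt{b_k})=0.1\,E_k$. Both trajectories stay in $Z_k$ after $t_1$. Optimality of the tail of $y$ and (5.4) give
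$$0.16\,E_k\le0.1\,E_k+o(E_k)/\lambda,$$
which is false for large $k$. ∎

Say that an objective *fails totally* if the conclusion of Proposition 5.2 holds for it.

**Theorem 5.3.**

(i) *For every $\theta\in[0,2)$ there is $f\in C^\theta$ such that $f+g$ fails totally whenever $g\in C^\gamma$ with $\gamma>1+\theta/2$ and $\|g\|_\infty\le1$.*

(ii) *Let $\varpi$ be a concave modulus of continuity with $\varpi(r)/r\to\infty$ as $r\downarrow0$. There is $f$ whose gradient has modulus of continuity $O(\varpi)$, such that $f+g$ fails totally whenever $g\in C^{1,1}$ and $\|g\|_\infty\le1$. This includes all small linear tilts.*

*Proof.* In both cases take $f=\Theta+\Lambda|x-x_0|^2$ with $x_0$ interior to $\Omega$. Choose $\Lambda$ so large that all minimizers of $f+g$ are interior when $\|g\|_\infty\le1$. We apply Proposition 5.2 to $g+\Lambda|x-x_0|^2$.

(i) Take $\ell_k=2^{-k!}$ and $b_k=2^{-k}\ell_k^\theta$. Then $\|\varphi_k\|_{C^\theta}\le C2^{-k}$, so $\Theta\in C^\theta$. We have $M_k=2^{(2-\theta)k!-k}$, which satisfies (5.2). The left-hand side of (5.3) is $O(\ell_k^{\min\{\gamma-1,1\}})=o(2^{-k/2}\ell_k^{\theta/2})$.

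(ii) Take $M_k=2^{3^k}$, which satisfies (5.2). Choose negative powers $\ell_k$ of $2$ decreasing so fast that $M_k\le2^{-k}\varpi(\ell_k)/\ell_k$ and $b_k:=M_k\ell_k^2\le b_{k-1}/2$. By concavity of $\varpi$,
$$|\varphi_k'(s)-\varphi_k'(s')|\le2\pi^2M_k\min\{|s-s'|,\ell_k\}\le2\pi^22^{-k}\varpi(|s-s'|).$$
Since $\varphi_k'(0)=0$, the series of derivatives converges locally uniformly, and $\Theta$ has the stated regularity. The left-hand side of (5.3) is $O(\ell_k)=o(\ell_k\sqrt{M_k})$. ∎

In particular, the asymptotic stability of $\mathfrak M$ asserted in [11, §3.1] requires more than continuity of $f$. The practical stability theorem of [12] is unaffected.

## 6. Conclusions

For almost every tilt of a difference of convex functions, condition (B) is equivalent to global convergence, and it holds exactly for $\lambda<\lambda_*$. The required planning horizon $1/\lambda_*$ is polynomial in the dimension with high probability, however many local minima there are. For rougher objectives, the exponent $1+\theta/2$ has a simple origin. At scale $\ell$, crossing a barrier costs about $\ell^{1+\theta/2}$, while the perturbation offers a gain of about $\ell^\gamma/\lambda$.

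### Limitations and future directions

The guarantees concern the perturbed objective. For a tilt, its minimizer is optimal for $f$ up to $|v|\operatorname{diam}\Omega$. They describe the dynamics once the value function is available, and do not reduce the cost of computing it. We have not settled the borderline case $\gamma=1+\theta/2$. We also do not know whether Theorem 4.1 extends to underactuated dynamics, such as those with momentum, where the segments used in its proof are no longer admissible.

## Appendix A. Proof of Lemma 2.1

(i) The constant curve gives $\lambda\tilde u_\lambda\le\tilde f$. An optimal curve of zero cost is constant and lies in $\mathfrak M$. The integrand in (1.1) is non-negative, so $\tilde u_\lambda$ is non-increasing in $\lambda$. The substitution $s=\lambda t$ gives
$$\lambda\tilde u_\lambda(x)=\inf_{z(0)=x}\int_0^\infty\Big(\frac{\lambda^2}2|z'|^2+\tilde f(z)\Big)e^{-s}ds,$$
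which is non-decreasing in $\lambda$.

(ii) For $m>0$, traverse the segment at speed $\sqrt{2m}$ and apply the DPP. The case $m=0$ follows by a limit.

(iii) Optimality of tails gives $U'=\lambda U-\frac12|\dot y|^2-\tilde f(y)$ at every Lebesgue point $t$ of $|\dot y|^2$. For $a,\varepsilon>0$, use $s\mapsto y(t+as)$ on $[0,\varepsilon/a]$ as a competitor in the DPP:
$$U(t)\le\int_t^{t+\varepsilon}\Big(\frac a2|\dot y|^2+\frac1a\tilde f(y)\Big)ds+e^{-\lambda\varepsilon/a}U(t+\varepsilon).$$
Subtracting $U(t)$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$0\le\frac a2|\dot y|^2+\frac1a\big(\tilde f(y)-\lambda U\big)+U' .$$
Equality holds at $a=1$, so the derivative in $a$ vanishes there. Thus $\frac12|\dot y|^2=\tilde f(y)-\lambda U$, and (2.1) follows.

(iv) We complete the square as in [11, Appendix C]. Let $d(t)=\operatorname{dist}(y(t),\mathfrak M)$ and $p=p_\lambda(m)$. Since $|\dot d|\le|\dot y|$ and $m=p^2+\lambda p$,
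$$\Big(\tfrac12|\dot y|^2+\tilde f(y)\Big)e^{-\lambda t}\ge\Big(-p\,d\,\dot d+\frac{\lambda p}2d^2\Big)e^{-\lambda t}=-\Big(\frac p2e^{-\lambda t}d^2\Big)'.$$
Integrate over $[0,\infty)$, using that $d$ is bounded. ∎
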